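# Rate-distortion functions of chaotic Markov chains and their dependence on the initial distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider an ergodic Feller chain on a compact space. It is proved that its rate-distortion function and the limit of the normalized rate-distortion functions of its block-independent approximations take their stationary value, for every initial distribution attracted to the stationary one, if and only if the quantized trajectory reveals the initial state at rate zero. This rate is shown to vanish for dynamical systems driven by noise which is not discrete, however singular, under non-degeneracy and controllability conditions. Analytic circle maps and the standard map, with any non-discrete scalar additive noise, are covered. For additive noise of finite entropy, the rate equals the entropy of the dynamics.

## 1. Introduction

Consider a Markov source which does not start in its stationary distribution. For a finite, irreducible, aperiodic chain, Agarwal [1] proved that the normalized rate-distortion functions of the block-independent approximations converge to the rate-distortion function of the stationary chain, whatever the initial distribution. He asked how far this extends to ergodic sources, and suggested $\psi$-mixing as a route. His proof and this suggestion both rest on convergence to stationarity in total variation.

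On a continuous state space, ergodicity does not give such convergence. The chain $X_t=2X_{t-1}+W_t \bmod 1$ can converge weakly to the uniform distribution from every starting point while remaining singular to it at all times. Each step brings a new digit of $X_0$ into view, and it is not clear whether an encoder has to pay for these digits.

Three results will be proved in this paper.

- For ergodic Feller chains on compact spaces, the conclusion of [1] holds throughout the basin of the stationary distribution exactly when a certain rate $\gamma$ is zero. In general, $\gamma$ is the saving, at small distortion, from knowing the initial state.
- The main result is that $\gamma=0$ for nonlinear systems driven by non-discrete noise, in any dimension, provided the map does not collapse the state space and the noise reaches all directions. Neither a density, nor hyperbolicity, nor a mixing rate is assumed. The noise may live on a set of dimension zero.
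- For additive noise of finite entropy, $\gamma$ is the entropy of the dynamics given the noise. The conclusion of [1] therefore fails for some chains which converge weakly to stationarity from every starting point.

For the stationary theory, see [2] and [4], and for asymptotically mean stationary sources, see [8]. Lower bounds by conditional rate-distortion functions are due to Gray [7], and Theorem 1 develops that idea. Unstable linear Gaussian sources are treated in [6] and [9]. The closest precedent for the main result is [14, Theorem 2.4], which shows that conditioning on an endpoint does not change the rate-distortion function of a scalar linear source whose noise has a Riemann-integrable density. Rate-distortion functions of noisy chaotic systems are surveyed in [5].

The proof borrows several ideas. The picture of chaos as a flow of information from small to large scales is Shaw's [15]. Conditioning on the observations together with the remote past of the state comes from filtering theory [12], [16]. The quantity bounded in Step 2 is a conditional form of Furstenberg's entropy [3]. The principle that a measure whose entropy hardly grows under convolution is uniform at suitable scales is central to Hochman's work [10], although his inverse theorem is not used.

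## 2. Notation and definitions

Logarithms are to base 2. The source space and the reproduction space are the same compact metric space $\mathbb X$. The distortion measure $d:\mathbb X\times\mathbb X\to[0,D_{\max}]$ is continuous, and $d(x,y)=0$ if and only if $x=y$. Its additive extension to $n$ letters is $d^n$. Distortion levels $D$ are strictly positive.

Let $X_0,X_1,\ldots$ be a Markov chain on $\mathbb X$ whose kernel $P$ is Feller, that is, maps continuous functions to continuous functions. Fix an ergodic stationary distribution $\pi$. The distribution of $X_0$ is denoted by $\pi'$, and the source is $X_1,X_2,\ldots$. The *basin* of $\pi$ is the set of $\pi'$ for which $\frac1n\sum_{t<n}\pi'P^t\to\pi$ weakly.

The operational rate-distortion function $R^E_{\pi'}(D)$ is the infimum of the rates $R$ for which there are codes with $2^{\lfloor nR\rfloor}$ words whose reproductions $Y_1^n$ satisfy $\limsup_n\frac1nE\,d^n(X_1^n,Y_1^n)\le D$.

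The block-independent approximation of length $T$ is the source formed from independent copies of $X_1^T$. By the coding theorem for memoryless sources, its normalized rate-distortion function is
$$R_T(\pi',D)=\frac1T\inf\{I(X_1^T;Y_1^T): E\,d^T(X_1^T,Y_1^T)\le TD\}.$$
The coding theorem for stationary ergodic sources ([2, Chapter 7], [4, Section 9.8]) states that $R^E_\pi(D)=\lim_TR_T(\pi,D)$.

**The recall rate.** Let $\alpha$ be a finite Borel partition of $\mathbb X$, and let $O_t$ be the cell containing $X_t$. With $X_0\sim\pi$, put
$$\gamma(\alpha)=\lim_{n\to\infty}\frac1nI(X_0;O_1^n),\qquad \gamma=\sup_\alpha\gamma(\alpha).$$
The limit exists by (5) below. We call $\gamma$ the *recall rate*. Since $\gamma(\alpha)\le\gamma(\alpha')+H(\alpha\mid\alpha')$, we have $\gamma(\alpha_j)\to\gamma$ whenever the mesh of $\alpha_j$ tends to zero.

**Noisy systems.** A *noisy system* is a chain on a closed $N$-dimensional Riemannian manifold $\mathbb X$ of the form
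$$X_t=G_{W_t}(F(X_{t-1})).\tag{1}$$
Here $F$ is Lipschitz. The $W_t$ are i.i.d. and independent of $X_0$, with a compactly supported law $\mu$ on $\mathbb R^q$. Each $G_w$ is a diffeomorphism, and $(w,y)\mapsto G_w(y)$ is $C^1$ for $w$ in a neighbourhood of $\operatorname{supp}\mu$. The noise is *discrete* if $\mu$ is carried by a countable set.

A special case is the *autoregression* of order $p$ on $\mathbb T^q=\mathbb R^q/\mathbb Z^q$,
$$V_t=f(V_{t-p},\ldots,V_{t-1})+W_t \bmod 1,\qquad W_t\in[0,1)^q,\tag{2}$$
with $f$ Lipschitz. Here $X_t=(V_{t-p+1},\ldots,V_t)$, $N=pq$, $F(x)=(x_2,\ldots,x_p,f(x))$, and $G_w$ adds $w$ to the last component. For $p=1$, this is an arbitrary Lipschitz map of the torus with additive noise.

Three conditions will be used.

*Piecewise bi-Lipschitz maps.* $F$ is *piecewise bi-Lipschitz* if, for some $c>0$, $\operatorname{supp}\pi$ is a finite union of sets on each of which $\operatorname{dist}(Fx,Fx')\ge c\operatorname{dist}(x,x')$. By compactness, this holds if $F$ is $C^1$ and $DF$ is invertible on $\operatorname{supp}\pi$.

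*Spread noise.* Vectors $v_1,\ldots,v_q\in\mathbb R^q$ form a *$c$-frame of size $r>0$* if $|v_i|\le r$ and $|\sum a_iv_i|\ge cr\max|a_i|$ for all real $a_i$. The law $\mu$ is *spread* if there is $c>0$ with the following property. Whenever countably many sets $E_i$ cover a Borel set of full $\mu$-measure, $\bigcup_i(E_i-E_i)$ contains $c$-frames of arbitrarily small size.

*Controllability.* Let $F$ be $C^1$. Take points $w_n\ne w_n'$ of $\operatorname{supp}\mu$ with a common limit $w$, such that $(w_n'-w_n)/|w_n'-w_n|\to e$. The vector field
$$U(y)=(DG_w(y))^{-1}\,\partial_wG_w(y)\,e$$
is then called a *noise field*. For $1\le t\le L$, let $Z_{t,L}$ be the image of $U(F(X_{t-1}))$ under the derivative of $G_{W_L}\circ F\circ\cdots\circ F\circ G_{W_t}$. The system is *controllable* if, for every noise field, there is an $L$ such that $Z_{1,L},\ldots,Z_{L,L}$ span the tangent space at $X_L$ with positive probability when $X_0\sim\pi$.

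### 2.1 Discussion

The basin contains $\delta_x$ for $\pi$-almost every $x$, by the ergodic theorem. If $\pi$ is the only stationary distribution, the basin contains every distribution.

For (2) with $p=1$, the vectors $Z_{t,L}$ are $e$, $DF(X_{L-1})e$, $DF(X_{L-1})DF(X_{L-2})e$, and so on. Controllability is thus Kalman's rank condition along the trajectory. On $\mathbb T^2$, it holds for every noise if the matrices $DF(x)$, $x\in\operatorname{supp}\pi$, have no common real eigenvector.

The following lemma is proved in Appendix C.

**Lemma 1.** *The law $\mu$ is spread in each of these cases:*

1. *$q=1$ and $\mu$ is not discrete;*
2. *the coordinates of $W_1$ are i.i.d. and not discrete;*
3. *$\mu$ is not carried by a Borel set of packing dimension at most $q-1$.*

## 3. The theorems

**Theorem 1.** *For a Feller chain on a compact metric space with ergodic stationary distribution $\pi$, there is a function $R_*$ with the following properties.*

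*(i) For every $\pi'$ in the basin of $\pi$ and every $D>0$,*
$$R_*(D)\le\liminf_TR_T(\pi',D)\le\limsup_TR_T(\pi',D)\le R^E_{\pi'}(D)\le R^E_\pi(D).$$

*(ii) For $\pi$-almost every $x$ and all $D>0$, $\liminf_TR_T(\delta_x,D)=R_*(D)$.*

*(iii) $R^E_\pi(D)-R_*(D)\le\gamma$ for all $D>0$, and $R^E_\pi(D)-R_*(D)\to\gamma$ as $D\to0$.*

*Consequently, $\gamma=0$ if and only if*
$$R^E_{\pi'}(D)=\lim_{T\to\infty}R_T(\pi',D)=R^E_\pi(D)\quad\text{for all $D>0$ and all $\pi'$ in the basin of $\pi$.}\tag{3}$$

*Proof.* See Appendix A. ∎

For a finite chain, $I(X_0;O_1^n)\le\log|\mathbb X|$, so Theorem 1 contains the result of [1].

**Theorem 2.** *Let $\pi$ be an ergodic stationary distribution of a noisy system. Then $\gamma=0$ in each of the following cases.*

*(a) The system is an autoregression, $F$ is piecewise bi-Lipschitz, and $\mu$ is spread.*

*(b) $F$ is $C^1$, $DF$ is invertible on $\operatorname{supp}\pi$, the system is controllable, and $\mu$ is not discrete.*

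*(c) The system is $X_t=f(X_{t-1})+W_t$ on the circle, $f$ is $C^1$, the circle is a finite union of arcs on which $f'$ is monotone, and $\mu$ is not discrete.*

This is the main theorem, and Section 5 is devoted to its proof. Case (c) allows critical points and includes every real-analytic circle map. Case (a) includes the standard map
$$V_t=2V_{t-1}-V_{t-2}+K\sin(2\pi V_{t-1})+W_t\bmod1,$$
for every $K$ and every non-discrete noise.

**Theorem 3.** *Under any of the hypotheses of Theorem 2, (3) holds. If the stationary distribution is unique, it holds for every initial distribution.*

*Proof.* Combine Theorems 1 and 2. ∎

For the opposite case, take $X_0\sim\pi$ and let
$$h(\alpha)=\lim_{n\to\infty}\frac1nH(O_1^n\mid W_1^n),\qquad h=\sup_\alpha h(\alpha).$$
This is the entropy of the random dynamical system [11]. Since $X_0$ is independent of the noise,
$$I(X_0;O_1^n)\le H(O_1^n\mid W_1^n),\qquad\text{so}\qquad\gamma(\alpha)\le h(\alpha).\tag{4}$$

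**Theorem 4.** *For an autoregression with discrete noise and $H(W_1)<\infty$, we have $\gamma=h$. Moreover,*
$$R^E_{\delta_x}(D)\le H(W_1)\ \text{ for all $x$ and $D$},\qquad\text{whereas}\qquad\lim_{D\to0}R^E_\pi(D)=H(W_1)+h.$$

*Proof.* See Appendix B. ∎

If $F$ is a $C^2$ diffeomorphism and $\pi$ has a density, $h$ is the sum of the positive Lyapunov exponents [13].

## 4. Further notation

In this section and the next, the chain is stationary and is extended to all integer times. The $\sigma$-field $\mathcal F_t$ is generated by the states and the noise up to time $t$. For a noisy system, the process $(X_t,W_t)$ is ergodic because $\pi$ is [11, Chapter I].

For a finite partition $\alpha$, put
$$\mathcal O_t=\sigma(O_s:s\le t),\qquad \mathcal P_t=\bigcap_{n}(\mathcal F_{-n}\vee\mathcal O_t).$$
Thus $\mathcal O_t\subset\mathcal P_t\subset\mathcal F_t$, and $\mathcal P_t$ increases with $t$.

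By stationarity and the Markov property, $H(O_n\mid O_1^{n-1},X_0)=H(O_1\mid\mathcal F_{1-n}\vee\mathcal O_0)$. The chain rule and martingale convergence therefore give, for any chain,
$$\gamma(\alpha)=H(O_1\mid\mathcal O_0)-H(O_1\mid\mathcal P_0).\tag{5}$$
Let $Z$ be finite-valued. Apply the chain rule given $\mathcal F_{-n}\vee\mathcal O_0$ and let $n\to\infty$. This gives
$$H(Z\mid\mathcal P_M)=H(Z\mid\mathcal P_0,O_1^M),\qquad H(O_1^M\mid\mathcal P_0)=M\,H(O_1\mid\mathcal P_0).\tag{6}$$
The same identities hold with $\mathcal O$ in place of $\mathcal P$.

On the manifold, fix nested finite partitions, indexed by levels $k\ge0$, with these properties:

- Each cell splits into at most $2^N$ cells of the next level.
- Cells of level $k$ have diameter at most $C2^{-k}$ and $\pi$-null boundaries.
- For $A\ge1$, a ball of radius $A2^{-k}$ meets at most $CA^N$ cells of level $k$.

To construct them, cut $\mathbb X$ into finitely many pieces with null boundaries, each relatively compact in a chart. Intersect each piece with a dyadic grid, translated so that its hyperplanes are null. The cell of level $k$ containing $x$ is denoted by $[x]_k$.

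For a distribution $\nu$ on $\mathbb X$ and $X\sim\nu$, put
$$\Phi_{k,m}(\nu)=H([X]_{k+m}\mid[X]_k)\in[0,Nm].$$
The image of $\nu$ under a map $g$ is $g\nu$. The total variation distance is $\|\nu-\nu'\|=\sup_B|\nu(B)-\nu'(B)|$.

## 5. Proof of Theorem 2

We begin with a continuity estimate.

**Lemma 2.** $|\Phi_{k,m}(\nu)-\Phi_{k,m}(\nu')|\le1+Nm\|\nu-\nu'\|$.

*Proof.* Let $u=\|\nu-\nu'\|$. Both $\nu$ and $\nu'$ are mixtures which give weight $1-u$ to a common distribution $\nu_0$. Revealing the component of the mixture lowers a conditional entropy by an amount in $[0,1]$. Hence both values of $\Phi_{k,m}$ lie between $(1-u)\Phi_{k,m}(\nu_0)$ and $(1-u)\Phi_{k,m}(\nu_0)+uNm+1$. ∎

*Proof of Theorem 2.* Let $\alpha$ be the partition of a fixed level $j$. It suffices to prove that $\gamma(\alpha)=0$. Define the *deficit*
$$\delta(k,m)=Nm-H([X_0]_{k+m}\mid[X_0]_k,\mathcal P_0).$$
It measures how far the conditional law of the state is from being uniform between levels $k$ and $k+m$. Constants $C$ may depend on the system, on $\pi$ and $\alpha$, and on the $\epsilon$ of Step 3. They never depend on $k$, $m$ or $M$.

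There are four steps:

1. Show that a positive recall rate forces a deficit in every long window of small scales.
2. Show that the conditional law of $F(X_0)$ is almost invariant under maps built from pairs of noise values.
3. Use these maps to insert extra noise unnoticed, and so find windows with a small deficit.
4. Deal with critical points.

Steps 2 and 3 assume that
$$\sup_kH([X_0]_k\mid[F(X_0)]_k)<\infty.\tag{7}$$
This holds in cases (a) and (b). There $F$ is piecewise bi-Lipschitz, so $[F(X_0)]_k$ leaves a bounded number of possibilities for $[X_0]_k$.

**Step 1.** Choose an integer $\ell\ge1$ such that all the maps $G_w\circ F$, $w\in\operatorname{supp}\mu$, are $2^\ell$-Lipschitz. We claim that for all $k\ge0$ and $M\ge1$,
$$M\gamma(\alpha)\le\delta(k,\ell M)+C+M\epsilon_k,\qquad\text{where }\epsilon_k\to0\text{ as }k\to\infty.\tag{8}$$

Put
$$J(k)=I([X_0]_k;\mathcal P_0\mid\mathcal O_0)=H([X_0]_k\mid\mathcal O_0)-H([X_0]_k\mid\mathcal P_0).$$
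Consider
$$Z=(O_1^M,[X_M]_k),\qquad Z'=([X_0]_{k+\ell M},W_1^M).$$
By (5), (6) and stationarity,
$$I(Z;\mathcal P_0\mid\mathcal O_0)=M\gamma(\alpha)+J(k).$$
Since $W_1^M$ is independent of $\mathcal F_0$,
$$I(Z';\mathcal P_0\mid\mathcal O_0)=J(k+\ell M).$$

Next, $Z$ is nearly a function of $Z'$. Run (1) from a fixed representative of the cell $[X_0]_{k+\ell M}$, using the noise $W_1^M$. The resulting points $\hat X_t$ are within $C2^{-k}$ of $X_t$ for $t\le M$. Hence $H([X_M]_k\mid Z')\le C$.

Also, $[\hat X_t]_j=O_t$ unless $X_t$ is within $C2^{-k}$ of the boundary of a cell of $\alpha$. These boundaries are null. By Fano's inequality,
$$H(O_t\mid Z')\le\epsilon_k,\qquad 1\le t\le M,\tag{9}$$
where $\epsilon_k\to0$ and $\epsilon_k$ does not depend on $M$.

Now $I(Z;\mathcal P_0\mid\mathcal O_0)\le I(Z';\mathcal P_0\mid\mathcal O_0)+H(Z\mid Z')$, so
$$M\gamma(\alpha)\le J(k+\ell M)-J(k)+C+M\epsilon_k.$$
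Finally,
$$J(k+m)-J(k)=H([X_0]_{k+m}\mid[X_0]_k,\mathcal O_0)-H([X_0]_{k+m}\mid[X_0]_k,\mathcal P_0)\le\delta(k,m).$$
This proves (8).

**Step 2.** Let $\sigma$ be the conditional law of $F(X_0)$ given $\mathcal P_0$. For a homeomorphism $g$ of $\mathbb X$, put
$$\Delta(g)=E\|g\sigma-\sigma\|.$$
Then $\Delta(g\circ g')\le\Delta(g)+\Delta(g')$.

We claim that for every $\eta>0$, there are countably many sets $E_i\subset\operatorname{supp}\mu$, covering a Borel set of full $\mu$-measure, such that
$$\Delta(G_w^{-1}\circ G_{w'})\le\eta\qquad\text{whenever $w,w'$ lie in the same $E_i$.}\tag{10}$$

Put $b(k)=H([X_0]_k\mid\mathcal P_0)$. By (6) and stationarity,
$$H([X_1]_k\mid\mathcal P_0)\le H(O_1)+b(k).$$
The maps $G_w^{-1}$ are uniformly Lipschitz, so $H([F(X_0)]_k\mid[X_1]_k,W_1)\le C$. Together with (7) and the independence of $W_1$ from $\mathcal F_0$, this gives
$$b(k)=H([X_0]_k\mid\mathcal P_0,W_1)\le H([X_1]_k\mid\mathcal P_0,W_1)+C.$$
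Combining the two bounds,
$$I(W_1;[X_1]_k\mid\mathcal P_0)\le C\qquad\text{for all }k.\tag{11}$$

Let $\rho=\int G_w\sigma\,\mu(dw)$, which is the conditional law of $X_1$ given $\mathcal P_0$. The left side of (11) equals $\int E\,\mathrm{KL}_k(G_w\sigma\,\|\,\rho)\,\mu(dw)$, where $\mathrm{KL}_k$ is relative entropy on the partition of level $k$. As $k\to\infty$, $\mathrm{KL}_k$ increases to the full relative entropy $\mathrm{KL}$.

By monotone convergence, $E\,\mathrm{KL}(G_w\sigma\,\|\,\rho)<\infty$ for all $w$ in a Borel set $B\subset\operatorname{supp}\mu$ of full measure. For each $w\in B$, therefore, $G_w\sigma\ll\rho$ almost surely.

Let $Q_w$ be the law of the pair $(\sigma,G_w(F(X_0)))$, and let $Q$ be the law of $(\sigma,X_1)$. These are Borel measures on a compact metric space, and $Q_w\ll Q$ for $w\in B$. Since $L^1(Q)$ is separable, $B$ is a countable union of sets on each of which $\|Q_w-Q_{w'}\|\le\eta$. But
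$$\|Q_w-Q_{w'}\|=E\|G_w\sigma-G_{w'}\sigma\|=\Delta(G_w^{-1}\circ G_{w'}).$$
This proves (10).

**Step 3.** We claim that for every $\epsilon>0$ there is a constant $C$ such that, for every $m$,
$$\delta(k,m)\le\epsilon Nm+C\qquad\text{for infinitely many }k.\tag{12}$$

Let $g_1,\ldots,g_L$ be random homeomorphisms, each taking finitely many values. Assume that they are independent of one another and of the process $(X_t,W_t)$, and that every possible value $g$ satisfies $\Delta(g)\le\tau$. Define a perturbed trajectory by
$$\tilde X_0=X_0,\qquad\tilde X_t=G_{W_t}\big(g_t(F(\tilde X_{t-1}))\big).$$

For $t\ge1$, let $\sigma_t$ be the conditional law of $F(X_{t-1})$ given $\mathcal P_0$. It is the conditional expectation of the corresponding law given $\mathcal P_{t-1}$. By convexity and stationarity, $E\|g\sigma_t-\sigma_t\|\le\Delta(g)$. Markov kernels contract total variation, so induction on $t$ gives
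$$E\,\big\|\operatorname{Law}(\tilde X_L\mid\mathcal P_0)-\operatorname{Law}(X_L\mid\mathcal P_0)\big\|\le L\tau.\tag{13}$$

Put
$$\Gamma=H([\tilde X_L]_{k+m}\mid X_0,W_1^L)-H([\tilde X_L]_k\mid X_0,W_1^L).$$
We use in turn stationarity, (6), Lemma 2 with (13), and further conditioning on $\mathcal F_0$ and $W_1^L$:
$$\begin{aligned}
Nm-\delta(k,m)&=H([X_L]_{k+m}\mid[X_L]_k,\mathcal P_L)\\
&\ge H([X_L]_{k+m}\mid[X_L]_k,\mathcal P_0)-LH(O_1)\\
&\ge H([\tilde X_L]_{k+m}\mid[\tilde X_L]_k,\mathcal P_0)-LH(O_1)-1-L\tau Nm\\
&\ge\Gamma-LH(O_1)-1-L\tau Nm.
\end{aligned}$$
To prove (12), it is therefore enough to find $L$ and $C$, independent of $m$, for which
$$\Gamma\ge(1-\epsilon)Nm-C\tag{14}$$
can be achieved with $\tau\le1/(LNm)$ and $k$ arbitrarily large.

*Case (a).* Take $L=p$ and fix $m$. Apply (10) with $\eta$ so small that $\tau=q2^m\eta\le1/(LNm)$. Here $G_w^{-1}\circ G_{w'}$ translates the last component by $w'-w$. Since $\mu$ is spread, there are $c$-frames $v_1,\ldots,v_q$ of arbitrarily small size $r$ such that translation by each $v_i$ has $\Delta\le\eta$.

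Choose $k$ so that
$$2^{-(k+m)}\le r<2^{1-(k+m)}.\tag{15}$$
Let $g_t$ translate the last component by
$$\xi_t=\sum_{i=1}^qa_{t,i}v_i,$$
where the $pq=N$ integers $a_{t,i}$ are independent and uniform on $\{0,\ldots,2^m-1\}$. Then $\Delta(g_t)\le\tau$. Take $r$ small enough that $|\xi_t|<1/4$ always.

Fix $X_0$ and $W_1^p$. Since $|\xi_t|\le C2^{-k}$, the point $\tilde X_p$ is within $C2^{-k}$ of $X_p$. The second entropy in $\Gamma$ is thus at most $C$.

On the other hand, $\tilde X_p=(\tilde V_1,\ldots,\tilde V_p)$, and
$$\xi_t=\tilde V_t-f(\tilde X_{t-1})-W_t\bmod1.$$
The components of $\tilde X_{t-1}$ are among those of $X_0$ and $\tilde X_p$, and $f$ is Lipschitz. Hence $[\tilde X_p]_{k+m}$ determines every $\xi_t$ to within $Cr$. By the frame property, it leaves at most $C$ possibilities for the array $(a_{t,i})$. This array has entropy $Nm$, so $\Gamma\ge Nm-C$. This proves (14).

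*Case (b).* Since $\mu$ is not discrete, one of the sets in (10) is uncountable, and so contains distinct points arbitrarily close together. Letting $\eta\to0$, we find $w_n\ne w_n'$ in $\operatorname{supp}\mu$ such that
$$r_n=|w_n'-w_n|\to0,\qquad\Delta(\phi_n)\to0,\qquad\text{where }\phi_n=G_{w_n}^{-1}\circ G_{w_n'}.$$
Pass to a subsequence along which $w_n$ and $(w_n'-w_n)/r_n$ converge, and let $U$ be the resulting noise field. The map $(w,w',y)\mapsto G_w^{-1}(G_{w'}(y))$ is $C^1$. Hence, in local coordinates and uniformly in $y$,
$$\phi_n(y)=y+r_nU(y)+o(r_n).\tag{16}$$

By controllability, there is a length $L_0$ for which the transported vectors span with positive probability. By ergodicity, the probability that this happens on some block of $L_0$ consecutive times in $\{1,\ldots,L\}$ tends to one as $L\to\infty$. The later derivatives are invertible and preserve spanning.

We can therefore fix $L$ and $c>0$ such that the following event $S$ has probability at least $1-\epsilon$: some $N$ of the vectors $Z_{1,L},\ldots,Z_{L,L}$ have determinant at least $c$ in absolute value. The event $S$ is determined by $(X_0,W_1^L)$, and the vectors $Z_{t,L}$ are uniformly bounded.

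Now fix $m$. Let $a_1,\ldots,a_L$ be independent and uniform on $\{0,\ldots,2^m-1\}$, and let $g_t$ be the $a_t$-th iterate of $\phi_n$. Define $k$ by (15) with $r=r_n$. As $n\to\infty$, we have $k\to\infty$ and $\tau=2^m\Delta(\phi_n)\to0$.

Since $L$ and $m$ are fixed, (16) and the uniform continuity of $U$ and of the derivatives give, in normal coordinates at $X_L$,
$$\tilde X_L-X_L=r_n\sum_{t=1}^La_tZ_{t,L}+o(r_n),$$
uniformly in $X_0$, $W_1^L$ and the $a_t$. Take $n$ so large that the error is at most $r_n$.

The displacement is at most $C2^{-k}$, so the second entropy in $\Gamma$ is at most $C$. Given $X_0$ and $W_1^L$, the cell $[\tilde X_L]_{k+m}$ determines $\sum_ta_tZ_{t,L}$ to within $C$. On $S$, choose $N$ indices as in the definition of $S$, and condition on the remaining $a_t$. The cell then leaves at most $C$ possibilities for the $N$ chosen integers. Hence the first entropy in $\Gamma$ is at least $(1-\epsilon)Nm-C$. This proves (14), and with it (12).

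Insert (12) into (8), with $m=\ell M$, and let $k\to\infty$ along the values given by (12). Then
$$\gamma(\alpha)\le\epsilon N\ell+C/M.$$
Let $M\to\infty$ and then $\epsilon\to0$. This proves cases (a) and (b).

**Step 4.** Consider case (c). The proof of (a) used the piecewise bi-Lipschitz property only through (7). Let $K$ be the least integer $K\ge0$ with $|f'(X_0)|\ge2^{-K}$, and put $K=\infty$ at critical points.

Suppose first that $EK<\infty$. Since $f'$ is piecewise monotone, each set $\{|f'|\ge2^{-i}\}$ is a union of a bounded number of arcs. Within this set, the preimage of a cell of level $k$ is covered by $C$ arcs of length $C2^{i-k}$. Therefore
$$H([X_0]_k\mid[f(X_0)]_k)\le H(K)+EK+C<\infty.$$
So (7) holds. By Lemma 1, the proof of (a) applies with $p=q=1$.

Suppose next that $EK=\infty$. Here we follow the usual proof of Ruelle's inequality. Put $\Lambda_L=\prod_{t=0}^{L-1}|f'(X_t)|$. By the ergodic theorem, $\Lambda_L\to0$ almost surely. Splitting time into blocks of length $L$ gives, for every $k$,
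$$L\,h(\alpha)\le H(O_1^L,[X_L]_k\mid[X_0]_k,W_1^L).$$
Fix $L$ and let $k\to\infty$. The contribution of $O_1^L$ tends to zero by (9). By uniform continuity of $f'$, the image of the cell $[X_0]_k$ after $L$ steps has diameter at most $C2^{-k}(1+\Lambda_L)$ once $k$ is large. Hence
$$h(\alpha)\le\frac CL+\frac1LE\log(1+\Lambda_L),$$
with $C$ independent of $L$. The right side tends to zero by bounded convergence. By (4), $\gamma(\alpha)=0$. ∎

## 6. Would mixing, or weaker hypotheses, do?

**Weak convergence does not decide the question, and convergence in total variation is not needed.** Consider $X_t=2X_{t-1}+W_t\bmod1$. Assume that $W_1-W_2$ is irrational with positive probability. For an integer $a\ne0$ and any initial distribution,
$$|E\,e^{2\pi iaX_n}|^2\le\prod_{t=0}^{n-1}E\cos\big(2\pi2^ta(W_1-W_2)\big).$$
For irrational $\theta$, the sequence $2^t\theta\bmod1$ does not tend to zero. The differences between $1$ and the factors above therefore have an infinite sum, and the product tends to zero. So the chain converges weakly to the uniform distribution $\pi$ from every initial distribution.

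Given the noise, $X_t$ is a translate of $2^tX_0$, so $h=1$. Compare two noises.

- Let $W_1$ be uniform on $\{0,\theta\}$, with $\theta$ irrational. By Theorem 4, one bit per letter suffices from any fixed starting point. From $\pi$, two bits are needed as $D\to0$.
- Let $W_1=\sum_{i\ge1}b_i2^{-i^2}$, with independent fair bits $b_i$. By Theorem 3, all initial distributions give the same rate-distortion function.

In both cases, the law of $X_n$ from a fixed starting point is carried by a Lebesgue-null set. Its total variation distance from $\pi$ is $1$ for every $n$.

**Some non-degeneracy of the map is needed.** On the Cantor set of points $x=\sum_{i\ge1}b_i4^{-i}$, $b_i\in\{0,1\}$, put
$$f(x)=\sum_{i\text{ even}}b_{i+2}4^{-i}.$$
This map is Lipschitz, and extends to the circle by linear interpolation. Let $W_1$ have independent fair bits in the odd places and zeros in the even places. This noise is not discrete.

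The law with independent fair bits in all places is stationary and ergodic. The second digit of $X_t$ is digit $2t+2$ of $X_0$, so $\gamma\ge1$. The map erases the noise and passes on the initial state. Thus the Lipschitz property alone is not enough in Theorem 2(a).

**Some condition on the directions of the noise is needed.** On $\mathbb T^2$, let $F(x,y)=(2x,2y)$, and add uniform noise to the second coordinate only. Lebesgue measure is stationary and ergodic. The first coordinate gives $\gamma\ge1$. The noise has dimension $q-1=1$, so the threshold in Lemma 1(3) cannot be lowered.

## 7. Recapitulation and research directions

For ergodic Feller chains on compact spaces, the theorem of [1] extends to the whole basin of the stationary distribution exactly when the recall rate is zero. Non-discrete noise forces this rate to zero under the hypotheses of Theorem 2. Additive noise of finite entropy leaves it equal to the entropy of the dynamics.

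Three questions are not settled here. The first is the value of $\gamma$ for discrete noise of infinite entropy. The second is whether critical points can be allowed in higher dimensions, as they are on the circle. The third concerns chains with $\gamma>0$: is $R_*$ attained by fixed-rate codes from almost every starting point?

## References

1. M. Agarwal, Rate-distortion functions of non-stationary Markoff chains and their block-independent approximations, arXiv:1803.09871, 2018.
2. T. Berger, *Rate Distortion Theory*, Prentice-Hall, 1971.
3. H. Furstenberg, Noncommuting random products, *Trans. Amer. Math. Soc.* 108 (1963), 377–428.
4. R. G. Gallager, *Information Theory and Reliable Communication*, Wiley, 1968.
5. P. Gaspard and X.-J. Wang, Noise, chaos, and $(\epsilon,\tau)$-entropy per unit time, *Phys. Rep.* 235 (1993), 291–343.
6. R. M. Gray, Information rates of autoregressive processes, *IEEE Trans. Inform. Theory* 16 (1970), 412–421.
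7. R. M. Gray, A new class of lower bounds to information rates of stationary sources via conditional rate-distortion functions, *IEEE Trans. Inform. Theory* 19 (1973), 480–489.
8. R. M. Gray, *Entropy and Information Theory*, 2nd ed., Springer, 2011.
9. T. Hashimoto and S. Arimoto, On the rate-distortion function for the nonstationary Gaussian autoregressive process, *IEEE Trans. Inform. Theory* 26 (1980), 478–480.
10. M. Hochman, On self-similar sets with overlaps and inverse theorems for entropy, *Ann. of Math.* 180 (2014), 773–822.
11. Y. Kifer, *Ergodic Theory of Random Transformations*, Birkhäuser, 1986.
12. H. Kunita, Asymptotic behavior of the nonlinear filtering errors of Markov processes, *J. Multivariate Anal.* 1 (1971), 365–393.
13. F. Ledrappier and L.-S. Young, Entropy formula for random transformations, *Probab. Theory Related Fields* 80 (1988), 217–240.
14. A. Sahai and S. Mitter, Source coding and channel requirements for unstable processes, arXiv:cs/0610143, 2006.
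15. R. Shaw, Strange attractors, chaotic behavior, and information flow, *Z. Naturforsch. A* 36 (1981), 80–112.
16. R. van Handel, On the exchange of intersection and supremum of $\sigma$-fields in filtering theory, *Israel J. Math.* 192 (2012), 763–784.

## Appendix A. Proof of Theorem 1

For $s\ge0$, put
$$\mathcal L_n(\pi',s)=\inf_{Y_1^n}\big[I(X_1^n;Y_1^n)+sE\,d^n(X_1^n,Y_1^n)\big].$$
Write $\mathcal L_n(x,s)$ when $\pi'=\delta_x$. Mutual information is the minimum, over distributions $Q$ on $\mathbb X^n$, of the mean relative entropy of the test channel from $Q$. The Gibbs variational principle therefore gives
$$\mathcal L_n(\pi',s)=\inf_QE\Big[-\log\int2^{-s\,d^n(X_1^n,y)}Q(dy)\Big].\tag{17}$$
As $Q$ varies, the functions inside the expectation are uniformly bounded and equicontinuous. By the Feller property, $\mathcal L_n(x,s)$ is continuous in $x$. Also, $\mathcal L_n/n$ lies in $[0,sD_{\max}]$ and is $D_{\max}$-Lipschitz in $s$.

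Suppose that $A$ points suffice to reproduce every point of $\mathbb X$ within distortion $D/2$. Then $\mathcal L_n/n\le\log A+sD/2$. With $S_D=2\log A/D$, convex duality gives
$$R_n(\pi',D)=\max_{0\le s\le S_D}\Big[\frac1n\mathcal L_n(\pi',s)-sD\Big].\tag{18}$$
In particular, $R_n(\pi',D)\le R_n(\pi',D+\epsilon)+S_D\epsilon$.

Define
$$\mathcal L_*(s)=\sup_T\frac1T\int\mathcal L_T(x,s)\,\pi(dx),\qquad R_*(D)=\sup_{s\ge0}\,[\mathcal L_*(s)-sD].$$
The last supremum may also be restricted to $s\le S_D$.

Let $Y_1^n$ be jointly distributed with $X_0^n$, and fix $T\le n$. For each residue $u$ modulo $T$, the chain rule gives
$$I(X_1^n;Y_1^n\mid X_0)\ge\sum_{\substack{0\le t\le n-T\\ t\equiv u}}I(X_{t+1}^{t+T};Y_{t+1}^{t+T}\mid X_0^t).$$
Given $X_0^t$, the next block is the chain started at $X_t$. Add the distortions and average over $u$ to obtain
$$I(X_1^n;Y_1^n\mid X_0)+sE\,d^n(X_1^n,Y_1^n)\ge\frac1T\sum_{t=0}^{n-T}E\,\mathcal L_T(X_t,s).\tag{19}$$
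If $Y_1^n$ is generated from $X_1^n$ by a test channel, then also
$$I(X_1^n;Y_1^n)=I(X_0;Y_1^n)+I(X_1^n;Y_1^n\mid X_0).\tag{20}$$

*Proof of (i).* Let $\pi'$ be in the basin. By (19), (20) and the continuity of $\mathcal L_T(\cdot,s)$,
$$\liminf_n\frac1n\mathcal L_n(\pi',s)\ge\mathcal L_*(s).\tag{21}$$
This gives the first inequality. The third follows by regarding a code as a test channel and using the continuity in $D$ noted after (18).

For the last inequality, let $R>R^E_\pi(D)$. The function $R^E_\pi$ is convex, hence continuous on $(0,\infty)$. So there is a codebook of some length $T$, with rate less than $R$, whose expected distortion under $\pi$ is less than $TD$. Let $\psi(x)$ be its expected distortion, with nearest-codeword encoding, when $X_0=x$. The function $\psi$ is continuous, so
$$\frac1n\sum_{t\le n-T}E\psi(X_t)\to\int\psi\,d\pi<TD.$$
For each $n$, use this codebook on consecutive blocks, choosing the best of the $T$ possible offsets. Reproduce the at most $2T$ remaining letters by a constant. The resulting codes show that $R^E_{\pi'}(D)\le R$.

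*Proof of (ii).* For almost every $x$, (21) applies to $\delta_x$. On the other hand, $\frac1n\int\mathcal L_n(x,s)\,\pi(dx)\le\mathcal L_*(s)$. By boundedness, $\mathcal L_n(\cdot,s)/n\to\mathcal L_*(s)$ in $L^1(\pi)$.

Choose a subsequence along which the convergence holds almost everywhere for all rational $s$. By the Lipschitz bound, it is then locally uniform in $s$. By (18), $R_n(\delta_x,D)\to R_*(D)$ along this subsequence for all $D>0$. Together with (i), this proves (ii).

*Proof of (iii).* Take $X_0\sim\pi$. Given $\epsilon>0$, choose $\alpha$ so that $|d(x,y)-d(x',y)|\le\epsilon$ whenever $x,x'$ lie in the same cell.

By compactness, finitely many $Q$ suffice to come within $1$ of the infimum in (17) for all starting points. The associated Gibbs kernels give a $Y_1^n$ with
$$I(X_1^n;Y_1^n\mid X_0)+sE\,d^n(X_1^n,Y_1^n)\le n\mathcal L_*(s)+1.$$
Generate a new reproduction from $O_1^n$ alone, using the conditional law of $Y_1^n$ given $O_1^n$. Its expected distortion is larger by at most $n\epsilon$. Its mutual information with $X_1^n$ is
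$$I(O_1^n;Y_1^n)\le I(X_0;O_1^n)+I(X_1^n;Y_1^n\mid X_0).$$
By (18),
$$R_n(\pi,D)\le R_*(D)+\frac1nI(X_0;O_1^n)+S_D\epsilon+\frac1n.$$
Hence $R^E_\pi(D)\le R_*(D)+\gamma$.

Conversely, let $\alpha$ have $\pi$-null boundaries. Such partitions exist with arbitrarily small mesh. Consider a test channel with distortion at most $D$ per letter.

For each $r>0$, the distortion is bounded below by some $c_r>0$ on pairs at distance at least $r$. The average probability that $X_t$ and $Y_t$ lie in different cells is therefore at most $D/c_r$ plus the $\pi$-measure of the points within $r$ of another cell. The latter tends to zero with $r$. By Fano's inequality,
$$H(O_1^n\mid Y_1^n)\le n\,\epsilon_\alpha(D),\qquad\text{where }\epsilon_\alpha(D)\to0\text{ as }D\to0.\tag{22}$$
Thus $I(X_0;Y_1^n)\ge I(X_0;O_1^n)-n\epsilon_\alpha(D)$. Insert this and (19) into (20). Let $n\to\infty$, and then optimize over $T$ and $s$:
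$$R^E_\pi(D)\ge\gamma(\alpha)-\epsilon_\alpha(D)+R_*(D).$$
Let $D\to0$, and then let the mesh of $\alpha$ tend to zero. This proves (iii).

If $\gamma=0$, then (i) and (iii) give (3). If $\gamma>0$, then (ii) and (iii) show that (3) fails at small $D$ for almost every $\delta_x$. ∎

## Appendix B. Proof of Theorem 4

From a fixed starting point, the trajectory and the noise determine each other. The noise can be coded at any rate above $H(W_1)$ with vanishing error probability. Since $d$ is bounded, $R^E_{\delta_x}(D)\le H(W_1)$. By Theorem 1 and (4),
$$R_*(D)\le H(W_1),\qquad R^E_\pi(D)\le H(W_1)+\gamma\le H(W_1)+h.\tag{23}$$

Let $\alpha_j$ be the partition of level $j$, with cells $O_t=[X_t]_j$. Then
$$\begin{aligned}
H(O_1^n)&=H(W_1^n)+H(O_1^n\mid W_1^n)-H(W_1^n\mid O_1^n)\\
&\ge(n-1)H(W_1)+H(O_1^n\mid W_1^n)-nH(W_1\mid O_0,O_1).
\end{aligned}$$
Together with (22), this gives
$$\lim_{D\to0}R^E_\pi(D)\ge H(W_1)+h(\alpha_j)-H(W_1\mid[X_0]_j,[X_1]_j).$$
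The variable $W_1$ is a function of $(X_0,X_1)$ and has finite entropy, so the last term tends to zero as $j\to\infty$. Also $h(\alpha_j)\to h$, because $h(\alpha)\le h(\alpha_j)+H(\alpha\mid\alpha_j)$. Hence $\lim_{D\to0}R^E_\pi(D)\ge H(W_1)+h$. Comparison with (23) gives equality, and also $\gamma=h$. ∎

## Appendix C. Proof of Lemma 1

Let the sets $E_i$ cover a Borel set $B$ of full measure.

*Cases 1 and 2.* The first is a special case of the second, so let $\mu=\nu^{\otimes q}$ with $\nu$ not discrete. Write $w^{(l,u)}$ for $w$ with its $l$-th coordinate replaced by $u$. By Fubini's theorem, there is a $w$ such that, for $\nu$-almost every $u$, all the points $w^{(1,u)},\ldots,w^{(q,u)}$ lie in $B$. There are uncountably many such $u$.

Assign to each such $u$ indices $(i_1,\ldots,i_q)$ with $w^{(l,u)}\in E_{i_l}$. Uncountably many $u$ receive the same indices. Among them are distinct $u,u'$ arbitrarily close together. Multiplying the coordinate vectors by $u-u'$ gives a $1$-frame of size $|u-u'|$ in $\bigcup_i(E_i-E_i)$.

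*Case 3.* There is $s>q-1$ such that no Borel set of packing dimension at most $s$ carries $\mu$. Otherwise, a countable intersection of such sets would contradict the hypothesis. The closures of the $E_i$ carry $\mu$, so some $E=E_i\cap\operatorname{supp}\mu$ has upper box dimension greater than $s$.

Fix a small $\theta>0$, depending only on $s$ and $q$. Let $A\subset E$ have diameter at most $r$. Suppose that $A$ is not within distance $\theta r$ of any affine hyperplane. Then we can choose $x_0,\ldots,x_q\in A$ so that each $x_l$, $l\ge1$, is at distance at least $\theta r$ from the affine span of its predecessors. The vectors $x_l-x_0$ have length at most $r$ and determinant at least $(\theta r)^q$ in absolute value. They form a $c$-frame of size $r$, with $c=c(\theta,q)$.

Suppose that $E-E$ contains no $c$-frames of size below some $r_0$. Then every subset of $E$ of diameter at most $r<r_0$ lies within $\theta r$ of a hyperplane. It is therefore covered by $C_q\theta^{-(q-1)}$ sets of diameter at most $\theta r$. Iterating, the upper box dimension of $E$ is at most
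$$q-1+\frac{\log C_q}{\log(1/\theta)}.$$
For $\theta$ small enough, this is less than $s$, a contradiction. ∎
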